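# Optimal Evaluation Complexity of Fidelity-Based Robustness Margins for Quantum Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations are needed to certify the fidelity margin of an $N$-level quantum gate against one scalar Hamiltonian parameter. The certifier is deterministic and knows the perturbation structure and pulse area. It must be correct for arbitrary piecewise-constant Hamiltonians, signed perturbation weights and any number of intervals. For thresholds $\mathcal F_{\rm Th}\ge1/2$ and tolerances $\eta\le\min\{1/4,1-\mathcal F_{\rm Th}\}$, we find the optimal count up to universal constants for every structure and parameter range. It is governed by the gaps between the means of the $k$ largest and $k$ smallest eigenvalues of the structure, for $k>\eta N$. The worst-case $\eta^{-1}$ cost of Lipschitz continuation falls to $\eta^{-1/2}$ with the same information, and for $\eta N\ge1$ that information allows no further gain. On long ranges at fine tolerance we obtain the exact constant for evaluations of the complex overlap. Under the strong exponential time hypothesis, nearly linear dependence on pulse area times range is unavoidable even for a fully known qubit controller.

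## I. Introduction

A robustness margin states how far a parameter may move before a gate falls below a fidelity threshold. Norm and sensitivity bounds give such guarantees in one step [2]–[4], but they can be very conservative. O'Neil, Langbein, Weidner, Jonckheere and Schirmer [1] reduce this conservatism by repeatedly evaluating the fidelity and recentering a Lipschitz radius built from a Frobenius norm. Each step costs a full propagation, and they do not determine how many steps are necessary.

Fidelities are known to be band-limited in Hamiltonian parameters. Theis [5] used this for shift rules. Calzavara, Calarco and Motzoi [6] derived derivative bounds and Taylor and sinc surrogates from it. Their bandwidth is the full spectral width of the generator, which can greatly exceed its normalized Frobenius norm. Sharp results exist for recovering band-limited functions [7] and for certified Lipschitz optimization [8], [9]. Those function classes ignore the way a normalized trace weights the spectrum, so their lower bounds do not transfer to gate fidelities.

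We study all certifiers that, like [1], use the declared structure and evaluations of the perturbed gate. Our contributions are:

1. the optimal evaluation count up to universal constants, for every structure (Theorem 2);
2. a lower bound for each individual controller that uses at most half the declared area, and the optimal use of the Frobenius norm when $\eta N\ge1$ (Corollaries 1 and 2);
3. the exact long-range rate at fine tolerance (Theorem 3);
4. a conditional time lower bound for algorithms that read the whole controller (Theorem 4).

The lower bounds borrow the factorization behind quantum signal processing [10], [11], Hamiltonian simulation by conjugation and averaging [12], and Plaisted's prime encoding of formulas [13].

## II. Quantum Dynamics and Certification Problem

Fix a target $U_f\in\mathbb U(N)$ and a Hermitian structure $\hat H$ that is not a multiple of $I$. A *controller* consists of $\tau$ intervals of length $\Delta$, Hermitian matrices $H^{(j)}$ and real weights $\alpha^{(j)}$. With $\operatorname{tr}=N^{-1}\operatorname{Tr}$, its propagator, overlap and fidelity are
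$$
U(\mu)=\prod_{j=1}^{\tau}e^{-\mathrm i\Delta(H^{(j)}+\mu\alpha^{(j)}\hat H)},\qquad z(\mu)=\operatorname{tr}[U_f^\dagger U(\mu)],\qquad \mathcal F_\mu=|z(\mu)|.
$$
This is the model of [1], with nominal value $0$ and unrestricted control Hamiltonians. The *area* is $\Delta\sum_j|\alpha^{(j)}|$ and the *signed area* is $A_s=\Delta\sum_j\alpha^{(j)}$. An interval of weight zero can implement any fixed unitary.

Throughout, $1/2\le\mathcal F_{\rm Th}<1$ and $0<\eta\le\min\{1/4,1-\mathcal F_{\rm Th}\}$. The *margin problem* on $[0,R]$ asks for $M\in[0,R]$ such that
$$
\mathcal F_\mu\ge\mathcal F_{\rm Th}\ \text{ on }[0,M],\qquad\text{and}\qquad M=R\ \text{ or }\ \mathcal F_M<\mathcal F_{\rm Th}+\eta. \tag{1}
$$
These are the two successful exits of the algorithm in [1], in one direction.

A *certifier* is a deterministic procedure that knows $\hat H$, $U_f$, $A_s$ and an area bound $A$. It evaluates $z$ at adaptively chosen real points, starting with $0$. Computing $\mathcal F_\mu$ from its definition already produces $z(\mu)$. The certifier must satisfy (1) for every controller of area at most $A$ with $\mathcal F_0>\mathcal F_{\rm Th}$. Let $Q(R,\eta)$ be the least worst-case number of evaluations.

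One instance recurs below. Put $u=\mathcal F_{\rm Th}+\eta$ and choose a unitary $W$ with $\operatorname{tr}W=u$. It exists by moving continuously from $I$ to a traceless unitary and adjusting the phase. The *flat controller* has $U(\mu)\equiv U_fW$. It can be given signed area zero and any area, by inserting two cancelling intervals. Its only valid output is $M=R$.

The continuation of [1] advances by $(\mathcal F_\mu-\mathcal F_{\rm Th})/L$, where
$$
L=C\sqrt{(1-\mathcal F_{\rm Th}^2)/N},\qquad C=A\,\|\hat H-(\operatorname{tr}\hat H)I\|_F .
$$
On the flat controller it therefore takes $\lceil RL/\eta\rceil$ steps.

## III. Structured Perturbations

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\hat H$. For integers $1\le k\le N/2$, define
$$
d_k=A(\lambda_k-\lambda_{N+1-k}),\qquad w_k=\frac1k\sum_{j=1}^k d_j .
$$
The differences form the spectral spread of [14]. Both sequences are nonincreasing, $d_k\le w_k$, and $w_1$ is the usual bandwidth.

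Call a positive integer $n$ *admissible* for $(R,\eta)$ if
$$
\left(\frac{Rw_k}{n}\right)^{n}\le\frac{\eta N}{k}\qquad\text{for all integers }k\text{ with }\eta N<k\le N/2. \tag{2}
$$
Let $n_*(R,\eta)$ be the least admissible integer. Condition (2) forces $Rw_k<n$, so all larger integers are also admissible. The first index in (2) is $k_0=\lfloor\eta N\rfloor+1$, and $\eta\le1/4$ ensures $k_0\le N/2$.

The scalar equation behind (2) also appears in Hamiltonian simulation. Its known solution [15] gives, up to universal constants,
$$
n_*\asymp1+\max_{\eta N<k\le N/2}\left[Rw_k+\frac{\ell_k}{\ln(e+\ell_k/(Rw_k))}\right],\qquad \ell_k=\ln\frac{k}{\eta N}.
$$

## IV. Sensitivity of the Fidelity

We give the extreme eigenvalues their own copy of the parameter. The overlap is then Lipschitz in one variable and very smooth in the other. The splitting is the standard one for Ky Fan norms.

**Lemma 1.** *Fix $k\le N/2$ and $c\in\mathbb R$. Let $\lambda_j'$ be $\lambda_j$ clipped to $[\lambda_{N+1-k},\lambda_k]$. For each controller of area at most $A$ there is an entire function $Z(\mu,\nu)$ with $Z(\mu,\mu)=e^{\mathrm ic\mu A_s}z(\mu)$ such that, at real arguments, $|Z|\le1$ and*
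$$
|\partial_\nu Z|\le\frac kN(w_k-d_k),\qquad |\partial_\mu^mZ|\le s_m^m:=\frac{A^m}{N}\sum_{j=1}^N|\lambda_j'-c|^m\quad(m\ge1).
$$

*Proof.* In an eigenbasis of $\hat H$, let $B=\operatorname{diag}(\lambda_j'-c)$ and $B'=\operatorname{diag}(\lambda_j-\lambda_j')$. Let $V(\mu,\nu)$ be the propagator with $\mu\hat H$ replaced by $\mu B+\nu B'$, and set $Z=\operatorname{tr}[U_f^\dagger V]$. Since $B+B'=\hat H-cI$, the diagonal identity holds.

The Dyson expansion gives
$$
\partial_\mu^mV=(-\mathrm i)^m m!\int_{t_1>\dots>t_m}\alpha(t_1)\cdots\alpha(t_m)\,VB(t_1)\cdots B(t_m)\,dt,
$$
where each $B(t)$ is a unitary conjugate of $B$. Hölder's inequality for Schatten norms yields $|\partial_\mu^mZ|\le A^m\operatorname{tr}|B|^m$. Likewise $|\partial_\nu Z|\le A\operatorname{tr}|B'|=N^{-1}\sum_{j\le k}(d_j-d_k)$. ∎

We also use a standard form of Jackson's theorem [16]. For each $m$ there is a positive linear operator $J$ from $C[0,R]$ to polynomials of degree below $m$, with $J1=1$ and
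$$
\|f-Jf\|_\infty\le\frac{\pi R}{2m}\operatorname{Lip}(f). \tag{3}
$$
It is convolution with the Fejér–Korovkin kernel in the Chebyshev angle.

**Theorem 1.** *If $n$ is admissible for $(R,\eta)$, then for each controller of area at most $A$ there is a real polynomial $P$ of degree at most $100n-2$ with $|P(\mu)-\mathcal F_\mu^2|\le0.13\,\eta$ on $[0,R]$.*

*Proof.* Apply Lemma 1 with $k=k_0$ and $c$ a median of the eigenvalues. Put $\Phi=|Z|^2$ and $m=50n$.

If $k=1$, then $\partial_\nu Z=0$. Otherwise $k\le2\eta N$ and $w_k<n/R$. In both cases $|\partial_\nu\Phi|\le4\eta n/R$.

For $j\le N/2$, the numbers $\lambda_j'$ and $\lambda_{N+1-j}'$ lie on opposite sides of $c$ and differ by $\min\{d_j,d_k\}/A$. For odd $N$ the middle eigenvalue equals $c$. Since $m\ge2n$, (2) gives $(Rw_j/n)^m\le(\eta N/j)^2$ for $j\ge k$. Hence
$$
s_m^m\le\frac1N\Big(kw_k^m+\sum_{k<j\le N/2}w_j^m\Big)\le\Big(\frac nR\Big)^m\frac{(\eta N)^2}{N}\cdot\frac2k\le2\eta\Big(\frac nR\Big)^m .
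$$
The power means $s_j$ are nondecreasing in $j$, so Leibniz's rule gives $|\partial_\mu^m\Phi|\le(2s_m)^m$.

Let $T\Phi$ be the Taylor polynomial in $\mu$ of degree $m-1$ about $R/2$. On $[0,R]^2$,
$$
|\Phi-T\Phi|\le2\eta\,n^m/m!\le2\eta(e/50)^{50}.
$$
Apply $J$ in the variable $\nu$. Since $J$ has norm one, (3) gives
$$
|\Phi-JT\Phi|\le|\Phi-J\Phi|+|J(\Phi-T\Phi)|\le\frac{2\pi\eta}{50}+2\eta(e/50)^{50}\le0.13\,\eta .
$$
The function $JT\Phi$ is a polynomial of degree below $m$ in each variable. Its restriction to $\nu=\mu$ is the required $P$. ∎

## V. Robustness Margins

### a) Certification from samples

> **Algorithm 1.** Input: an integer $n$ admissible for $(R,\eta)$.
> 1. Set $K=200n-1$. Evaluate $\mathcal F$ at $\mu_j=R\sin^2(j\pi/2K)$ for $j=0,\dots,K$.
> 2. Find a real polynomial $p$ of degree at most $100n-2$ minimizing $\max_j|p(\mu_j)-\mathcal F_{\mu_j}^2|$.
> 3. Return the first $M\in[0,R]$ with $p(M)\le\mathcal F_{\rm Th}^2+\eta/2$. If there is none, return $R$.

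**Lemma 2.** *Algorithm 1 satisfies (1).*

*Proof.* By Theorem 1 and minimality, $|p-P|\le0.26\,\eta$ at the nodes. A polynomial of degree $D<K$ bounded by $1$ at these Chebyshev nodes is bounded by $\sec(\pi D/2K)$ on $[0,R]$ [17]. Here $D<K/2$, so
$$
|p-\mathcal F^2|\le0.13(1+2\sqrt2)\eta<\eta/2 .
$$
Thus $\mathcal F_\mu>\mathcal F_{\rm Th}$ for $0\le\mu<M$. Safety at $M$ follows by continuity, or from $\mathcal F_0>\mathcal F_{\rm Th}$ if $M=0$. If $M<R$, then $\mathcal F_M^2<\mathcal F_{\rm Th}^2+\eta\le(\mathcal F_{\rm Th}+\eta)^2$. ∎

**Remark 1.** The range need not be fixed in advance. Run Algorithm 1 for $n=1,2,4,\dots$, each time with the largest $R$ for which $n$ is admissible, until step 3 finds a point. If the first threshold contact is at $M^\star$, this happens once $n\ge n_*(M^\star,\eta)$. The total cost is at most $800\,n_*(M^\star,\eta)$, even for tangential contact.

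### b) Indistinguishable controllers

The next lemma runs a prescribed qubit response on $k$ two-level blocks at once.

**Lemma 3.** *Let $a$ be a real trigonometric polynomial of degree at most $d\ge1$ with $|a|\le1$. Let $k\le N/2$ and $\omega=w_k/(2d)$. There is a controller of area $A$ and signed area zero whose propagator, in a fixed basis, is*
$$
\Gamma(\mu)=\big(G(\omega\mu)\otimes I_k\big)\oplus I_{N-2k},\qquad G(\theta)\in\mathrm{SU}(2),\quad\tfrac12\operatorname{Tr}G=a .
$$

*Proof.* We first factor $G$, following [11]. By the Fejér–Riesz theorem, $1-a^2=|b|^2$ for a complex trigonometric polynomial $b$ of degree at most $d$. Set $G=\begin{pmatrix}a&b\\-\bar b&a\end{pmatrix}$ and $\zeta=e^{\mathrm i\theta}$.

Suppose $Y=\sum_{j=0}^mY_j\zeta^j$ is unitary on the circle, with $\det Y=\zeta^m$ and $m\ge1$. Comparing extreme coefficients gives $Y_0^\dagger Y_m=0$ and $\det Y_0=\det Y_m=0$. So some rank-one orthogonal projector $\Pi$ satisfies $\Pi Y_0=0$ and $\Pi Y_m=Y_m$. Then $(\zeta^{-1}\Pi+I-\Pi)Y$ has the same form with $m-1$ in place of $m$. Starting from $Y=\zeta^dG$ and $m=2d$, we find that $G$ is a product of $2d$ conjugates of $e^{-\mathrm i\theta\sigma_z/2}$ and a constant unitary.

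It remains to implement $e^{-\mathrm i\omega\mu\Sigma/2}$, where $\Sigma=(\sigma_z\otimes I_k)\oplus0$. Pair the eigenvectors $j$ and $N+1-j$ of $\hat H$ for $j\le k$. Let $X$ swap the members of each pair, and let $S$ shift the pairs cyclically. Both fix all other eigenvectors. Then
$$
\sum_{r=1}^kS^r(\hat H-X\hat HX)S^{-r}=\frac{kw_k}{A}\,\Sigma .
$$
All $2k$ terms are diagonal. Hence $e^{-\mathrm i\omega\mu\Sigma/2}$ is exactly a product of $k$ conjugates of $e^{-\mathrm i\mu t\hat H}$ and $k$ conjugates of $e^{+\mathrm i\mu t\hat H}$, with $t=A/(4kd)$. The $2d$ factors use total area $4kdt=A$. Intervals of weight zero supply the fixed unitaries. ∎

**Lemma 4.** *Take any controller, real points $\mu_1,\dots,\mu_n$, a closed interval $\mathcal J$ of length $R$, and $k\le N/2$. Put*
$$
\rho_k=\min\big\{1,\ (Rw_k/(35n))^{2n}\big\}.
$$
*One can prepend intervals of area $A$ and signed area zero so that:*

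1. *the propagator is unchanged at each $\mu_j$, together with its first $r-1$ derivatives if $\mu_j$ is listed $r$ times;*
2. *at some $\mu_*\in\mathcal J$, the fidelity is multiplied by a factor in $[0,\,1-2k\rho_k/N]$.*

*Proof.* Let $\omega=w_k/(2n)$ and $q(\theta)=\prod_j\sin^2\big((\theta-\omega\mu_j)/2\big)$. This is a trigonometric polynomial of degree $n$ with $0\le q\le1$. Apply Lemma 3 to $a=1-q/\|q\|_\infty$. Since $(G-I)^\dagger(G-I)=2(1-a)I$, the matrix $\Gamma-I$ vanishes at each $\mu_j$ to the listed order.

The interval $\omega\mathcal J$ has length $\beta=Rw_k/(2n)$. If $\beta\ge2\pi$, then $q$ attains $\|q\|_\infty$ on it. Otherwise use $|\sin(x/2)|\ge\operatorname{dist}(x,2\pi\mathbb Z)/\pi$. The mean of the logarithm of this distance over an arc is smallest when the arc is centered at a zero. So the mean of $\ln q$ on $\omega\mathcal J$ is at least
$$
\frac{2n}{\beta}\int_{-\beta/2}^{\beta/2}\ln\frac{|x|}{\pi}\,dx=2n\ln\frac{\beta}{2\pi e}.
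$$
As $4\pi e<35$, in either case some $\mu_*\in\mathcal J$ has $q(\omega\mu_*)/\|q\|_\infty\ge\rho_k$. There $0\le\operatorname{tr}\Gamma(\mu_*)\le1-2k\rho_k/N$.

The unitary $E=U_f^\dagger U(\mu_*)$ has constant diagonal in the discrete Fourier transform of its eigenbasis. Choose a fixed unitary $T$ that makes $T\Gamma(\mu_*)T^\dagger$ diagonal in that basis. Then
$$
\operatorname{tr}[E\,T\Gamma(\mu_*)T^\dagger]=\operatorname{tr}E\cdot\operatorname{tr}\Gamma(\mu_*).
$$
The propagator $U(\mu)T\Gamma(\mu)T^\dagger$ has both properties. ∎

### c) The optimal number of evaluations

**Theorem 2.** *Under the assumptions of Section II, for every $N$, $\hat H$, $A$ and $R>0$,*
$$
\frac{n_*(R,\eta)}{35}\le Q(R,\eta)\le200\,n_*(R,\eta).
$$
*The upper bound uses only nonadaptive values of $\mathcal F_\mu$ in $[0,R]$. The lower bound holds even if each evaluation returns the full propagator, or the next derivative of it at a point already used.*

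*Proof.* The upper bound is Lemma 2.

For the lower bound, run a certifier on the flat controller of area zero. It makes $n$ evaluations and returns $R$. For each $k$, Lemma 4 with $\mathcal J=[0,R]$ gives a controller of area $A$ that produces the same answers. In particular it has the same nominal fidelity. The certifier again returns $R$, so this controller must be safe at $\mu_*$. Since $u\ge1/2$,
$$
\mathcal F_{\rm Th}\le u(1-2k\rho_k/N)\le\mathcal F_{\rm Th}+\eta-k\rho_k/N .
$$
For $k>\eta N$ this gives $\rho_k\le\eta N/k<1$. Therefore $Rw_k<35n$ and
$$
\big(Rw_k/(35n)\big)^{35n}\le\rho_k\le\eta N/k .
$$
So $35n$ is admissible. ∎

The obstruction is not special to the flat controller.

**Corollary 1.** *Suppose a certifier returns $M$ on a controller of area at most $A/2$. Let $s>0$. If $\mathcal F_\mu\le\mathcal F_{\rm Th}+s$ on a closed interval $\mathcal J\subseteq[0,M]$, then that run made at least $n_*(|\mathcal J|/2,s)/35$ evaluations.*

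*Proof.* Repeat the preceding argument using Lemma 4 with area $A/2$, which halves each $w_k$. At $\mu_*$ the original fidelity lies in $[1/2,\mathcal F_{\rm Th}+s]$, so $k\rho_k/N\le s$. ∎

**Corollary 2.** *Given only the constants $C$ and $N$ used in [1], the margin problem can be solved with $O(1+RC/\sqrt{\eta N})$ evaluations. If $\eta N\ge1$, some structure with this value of $C$ requires at least $RC/(35\sqrt{\eta N})$.*

*Proof.* Cauchy–Schwarz gives $w_k\le C\sqrt{2/k}$. Hence every integer $n\ge\max\{2,RC\sqrt{2/(\eta N)}\}$ is admissible, and Algorithm 1 applies.

For the converse, take $k_0$ eigenvalues equal to $\lambda>0$, another $k_0$ equal to $-\lambda$, and the rest zero. Then $w_{k_0}=C\sqrt{2/k_0}\ge C/\sqrt{\eta N}$, and $n_*>Rw_{k_0}$. ∎

On long ranges, the worst-case cost of [1] thus exceeds the optimum by at least a constant times $\sqrt{(1-\mathcal F_{\rm Th}^2)/\eta}$.

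### d) The exact rate on long ranges

**Theorem 3.** *Assume also that $2\eta<1-\mathcal F_{\rm Th}$. Let $k_+=\lfloor\eta N/2\rfloor+1$ and $k_-=\max\{1,\lfloor\eta N/8\rfloor\}$. For evaluations of the overlap $z$,*
$$
Q(R,\eta)>\frac{Rw_{k_+}}{2\pi}-1\quad\text{for all }R>0,\qquad \limsup_{R\to\infty}\frac{Q(R,\eta)}{R}\le\frac{w_{k_-}}{2\pi}.
$$
*In particular, $Q/R\to w_1/(2\pi)$ if $\eta N<2$ or if $\hat H$ is a multiple of a Pauli string.*

*Proof. Lower bound.* Let $k=k_+$, $f=2k/N$ and $\chi=\min\{f,1-u\}$. Then $\chi>\eta$. Suppose the certifier evaluates the flat controller at $n$ points. Put $d=\lceil n/2\rceil$ and $\omega=w_k/(2d)$, and repeat one point if $n$ is odd. Let $b$ be the real multiple of
$$
\prod_{j=1}^{2d}\sin\big((\theta-\omega\mu_j)/2\big)
$$
with $\max b=\|b\|_\infty=1$. It is a trigonometric polynomial of degree $d$.

Apply Lemma 3 to $a=1-(\chi/f)(1+b)$, which takes values in $[-1,1]$. On the remaining $N-2k$ dimensions apply a fixed unitary $W'$ with $N^{-1}\operatorname{Tr}W'=u-f+\chi$. If $\chi=1-u$, the identity serves. Otherwise $\chi=f<1-u<1/2$. The remaining block then has dimension above $2$ and needs normalized trace $u/(1-f)\in(0,1)$, which is attainable. After a final factor $U_f$, the overlap is
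$$
z(\mu)=u-\chi\,b(\omega\mu).
$$
It equals $u$ at every evaluated point. If $\omega R\ge2\pi$, it also takes the value $u-\chi\in(0,\mathcal F_{\rm Th})$ in $[0,R]$, and the output $R$ is wrong. Hence $n\ge2d-1>Rw_k/(2\pi)-1$.

*Upper bound.* Apply Lemma 1 with $k=k_-$ and $c=(\lambda_k+\lambda_{N+1-k})/2$. Then $|\partial_\mu^mZ|\le(d_k/2)^m$, so $Z(\cdot,\nu)$ has exponential type at most $d_k/2$. Fix $w>w_k$. With $\operatorname{sinc}x=(\sin x)/x$, set
$$
h=\frac{2\pi}{w},\quad\gamma=\frac{w-d_k}{2},\quad\phi(t)=\operatorname{sinc}^2(\gamma t/2),\quad\Psi(t)=\phi(t)\operatorname{sinc}(wt/2).
$$
The function $\mu\mapsto Z(\mu,\nu)\phi(\nu-\mu)$ is square integrable and has type at most $w/2$. Shannon's formula at $\mu=\nu$ gives
$$
Z(\nu,\nu)=\sum_{j\in\mathbb Z}Z(jh,\nu)\,\Psi(\nu-jh).
$$
Replace $Z(jh,\nu)$ by $Z(jh,jh)$, which is known from one evaluation. We have $|t\Psi(t)|\le2\phi(t)/w$, and Poisson summation gives $\sum_j\phi(\nu-jh)=w/\gamma$. The resulting error is therefore at most
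$$
\frac kN(w_k-d_k)\cdot\frac2\gamma=\frac{4k}{N}\cdot\frac{w_k-d_k}{w-d_k}.
$$
This vanishes if $k=1$. Otherwise it is strictly below $4k/N\le\eta/2$.

Since $\Psi(t)=O(|t|^{-3})$, we can drop all samples beyond a fixed distance from $[0,R]$ and keep the error below $\eta/2$. This distance does not depend on $R$ or on the controller. So $Rw/(2\pi)+O(1)$ evaluations give a continuous $y$ with $\big||y|-\mathcal F\big|<\eta/2$ on $[0,R]$. Return the first point where $|y|\le\mathcal F_{\rm Th}+\eta/2$, or $R$ if there is none. This satisfies (1) as in Lemma 2. Finally let $w\downarrow w_k$.

If $\eta N<2$, then $k_+=k_-=1$. For a Pauli string all $w_k$ coincide. ∎

**Remark 2.** The upper bounds apply unchanged to drift uncertainty, where $\alpha\equiv1$. The lower bounds use weights of both signs and a number of intervals that grows with $n$. We do not claim them for fixed weights or a fixed number of intervals.

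### e) Algorithms that read the controller

The bounds above concern evaluations. We now allow an algorithm to inspect all the Hamiltonians. The strong exponential time hypothesis (SETH) [18] states that for each $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$.

**Theorem 4.** *Fix $N=2$, $\hat H=\sigma_z$, $U_f=I$ and a rational $\mathcal F_{\rm Th}\in[1/2,1)$. Let the controller, $R$ and $\eta$ be given by rationals of total length $\ell$ bits, and let $A$ be the controller's area. Under SETH, for no $\delta>0$ does a deterministic algorithm solve (1) in time $(1+AR)^{1-\delta}\operatorname{poly}(\ell,1/\eta)$.*

*Proof.* Take a $\kappa$-CNF formula with $v$ variables and $m\ge2$ distinct clauses, so $m=\operatorname{poly}(v)$. We may assume that the all-zero assignment fails. Split the variables into $\lceil v/b\rceil$ blocks of at most $b=\lceil2\log_2v\rceil$ bits. For large $v$, block $i$ can be given its own prime $p_i\in(2^b,2^{b+1})$. Put $R=\prod_ip_i\le2^{v+o(v)}$.

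For real $\mu$, the numbers
$$
p_i^{-2}\Big|\sum_{s=0}^{p_i-1}e^{2\pi\mathrm is(\mu-r)/p_i}\Big|^2,\qquad r=0,\dots,p_i-1,
$$
form a probability distribution on residues. For integer $\mu$ it is concentrated at $\mu\bmod p_i$. Draw the residues independently and read each block from the lowest bits of its residue. Let $g(\mu)$ be the expected fraction of satisfied clauses.

Then $g(0)\le1-1/m$. If the formula is unsatisfiable, $g\le1-1/m$ everywhere. Otherwise the Chinese remainder theorem gives an integer in $[0,R]$ with $g=1$. Each clause involves at most $\kappa$ blocks. So $g$ is an explicit sum of $\operatorname{poly}(v)$ terms $c\cos(\omega\mu+\varphi)$, with $|c|\le1$ and $|\omega|\le2\pi\kappa$.

Let $\theta=\arccos(\mathcal F_{\rm Th})/(1-1/(2m))<\pi/2$. The unitary $e^{-\mathrm i\theta g(\mu)\sigma_x}$ has fidelity $\cos(\theta g)$. For a suitable $\eta=\Theta(1/m)$, this is at least $\mathcal F_{\rm Th}+3\eta$ where $g\le1-1/m$, and at most $\mathcal F_{\rm Th}-3\eta$ where $g=1$.

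To implement this unitary, use
$$
\cos(x)\,\sigma_x=\tfrac12\sum_\pm e^{\mp\mathrm ix\sigma_z/2}\sigma_xe^{\pm\mathrm ix\sigma_z/2},\qquad x=\omega\mu+\varphi .
$$
The exponential of a multiple of either summand takes three intervals of total area $O(\kappa)$. The summands have norms independent of $\mu$. The Lie–Trotter formula therefore gives error at most $\eta$ for all $\mu$, with $\operatorname{poly}(v)$ intervals and area. Rounding the data to $O(v)$ bits adds at most $\eta$ on $[0,R]$.

The resulting controller is nominally safe, and a solution of (1) equals $R$ exactly when the formula is unsatisfiable. Since $AR\le2^{v+o(v)}$ and $\ell,1/\eta=\operatorname{poly}(v)$, the stated running time would contradict SETH. ∎

## VI. Case Study: Spin Systems

Consider first the three-spin Heisenberg chain of [1] under drift uncertainty, with $A=15$, $\mathcal F_{\rm Th}=1-10^{-3}$ and $\eta=10^{-6}$. The drift has eigenvalues $1,0,-2$ with multiplicities $4,2,2$. Lemma 1 with $k=1$ and $c=-1/2$ bounds the $m$th derivative of the rephased overlap by $22.5^m$.

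Interpolation at the $11$ Chebyshev zeros of $[-0.1,0.1]$ then has error at most
$$
2(1.125)^{11}/11!<2\times10^{-7}<\eta/2 .
$$
So eleven evaluations solve the margin problem in both directions, up to $\pm10\%$ drift error, for every controller of this duration. This is an a priori bound, and we have not rerun the controllers of [1]. That paper reports a median of $73$ evaluations per controller and structure, taken over its three structures.

Now consider a common amplitude error on $\ell$ spins, $\hat H=\sum_{i=1}^\ell\sigma_x^{(i)}$. Here $w_k/(2A)$ is the mean of the top fraction $k/N$ of a sum of $\ell$ independent signs. If $k/N\to p$, the central limit theorem shows that $w_k/(2A\sqrt\ell)$ tends to the corresponding Gaussian tail mean. That mean is asymptotic to $\sqrt{2\ln(1/p)}$ as $p\to0$.

The two bounds of Theorem 3 therefore agree to leading order when $R\to\infty$, then $\ell\to\infty$, then $\eta\to0$.

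| Method | Worst-case evaluations per unit of $\mu$ |
|---|---|
| Lipschitz continuation [1] | $A\sqrt{\ell(1-\mathcal F_{\rm Th}^2)}/\eta$ |
| Sampling at the full bandwidth | $A\ell/\pi$ |
| Optimal certifier | $(1+o(1))\,A\sqrt{2\ell\ln(1/\eta)}/\pi$ |

## VII. Conclusion

Over controllers with arbitrary Hamiltonians and signed weights, the cost of certifying a scalar fidelity margin is fixed, up to universal constants, by the widths $w_k$ with $k>\eta N$. Polynomial fitting attains this cost. With fewer evaluations, a safe controller cannot be distinguished from an unsafe one, even from full propagator data. We have not optimized the constants $35$ and $200$, and Theorem 3 leaves a gap when $w_{k_+}<w_{k_-}$. The optimal cost for pure drift uncertainty, bounded amplitudes or a fixed number of intervals remains open.

## References

[1] S. P. O'Neil, F. C. Langbein, C. A. Weidner, E. A. Jonckheere, and S. Schirmer, "Fidelity-based robustness margins for quantum control," arXiv:2608.03698, 2026.

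[2] S. P. O'Neil, E. A. Jonckheere, and S. Schirmer, "Sensitivity bounds for quantum control and time-domain performance guarantees," *IEEE Control Syst. Lett.*, vol. 8, pp. 169–174, 2024.

[3] J. Berberich, D. Fink, and C. Holm, "Robustness of quantum algorithms against coherent control errors," *Phys. Rev. A*, vol. 109, 012417, 2024.

[4] R. L. Kosut, D. A. Lidar, and H. Rabitz, "A fundamental bound for robust quantum gate control," arXiv:2507.01215, 2025.

[5] D. O. Theis, "'Proper' shift rules for derivatives of perturbed-parametric quantum evolutions," *Quantum*, vol. 7, 1052, 2023.

[6] M. Calzavara, T. Calarco, and F. Motzoi, "Classical feature map surrogates and metrics for quantum control landscapes," arXiv:2509.25930, 2025.

[7] W. Huang and H. Zhang, "Sharp rates for optimal recovery of bandlimited functions from localized oversampling," arXiv:2611.11461, 2026.

[8] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," in *Proc. NeurIPS*, 2021.

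[9] R. Zhao, "The instance-dependent price of certified Lipschitz optimization," arXiv:2612.00986, 2026.

[10] G. H. Low, T. J. Yoder, and I. L. Chuang, "Methodology of resonant equiangular composite quantum gates," *Phys. Rev. X*, vol. 6, 041067, 2016.

[11] J. Haah, "Product decomposition of periodic functions in quantum signal processing," *Quantum*, vol. 3, 190, 2019.

[12] C. H. Bennett *et al.*, "Optimal simulation of two-qubit Hamiltonians using general local operations," *Phys. Rev. A*, vol. 66, 012305, 2002.

[13] D. A. Plaisted, "New NP-hard and NP-complete polynomial and integer divisibility problems," *Theoret. Comput. Sci.*, vol. 31, pp. 125–138, 1984.

[14] A. V. Knyazev and M. E. Argentati, "Rayleigh–Ritz majorization error bounds with applications to FEM," *SIAM J. Matrix Anal. Appl.*, vol. 31, pp. 1521–1537, 2010.

[15] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, "Quantum singular value transformation and beyond," arXiv:1806.01838, 2018.

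[16] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[17] H. Ehlich and K. Zeller, "Schwankung von Polynomen zwischen Gitterpunkten," *Math. Z.*, vol. 86, pp. 41–44, 1964.

[18] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, pp. 367–375, 2001.
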